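# CANCELLING NEURONS AND CUBE-ROOT FIBER GRAPHS IN SHALLOW RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The width-$m$ shallow ReLU networks with prescribed outputs on $n$ inputs in $\mathbb R^d$ form an exact-fit fiber. Its path components are known to be computed by a graph on signed activation labels, which can have order $n^{dm}$ vertices for fixed $d$ and $m$. We show that the cube root of this number suffices. For every batch and target, the fiber, with output weights absorbed, is a union of $\widetilde O(n^{dm/3})$ convex polyhedra. Their intersection graph computes the path components, and their nerve has the homotopy type of the fiber. A randomized algorithm finds them with $\widetilde O(n^{dm/3+1})$ linear programs, so the sample exponent of exact fitting also drops from $dm+O(1)$ to $dm/3+O(1)$. The mechanism is local: once cancelling neurons are set aside, two convex families of fits with the same affine hull differ at each sample in either no activation or at least three. The factor one third is optimal. Convex covers can require $\Omega(n^{d\lfloor m/3\rfloor})$ pieces, and fibers can have $\Omega(n^{(d-1)\lfloor m/3\rfloor})$ components, even up to neuron permutations.

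## 1 INTRODUCTION

A ReLU network can change its activation patterns while all of its training predictions stay fixed. The parameters that fit a dataset therefore spread over many activation cells, and their connectivity depends on how these cells are glued. We consider scalar networks with one hidden layer of width $m$, evaluated on a batch $X=(x_1,\dots,x_n)$ in $\mathbb R^d$. A target $y\in\mathbb R^n$ determines the exact-fit fiber
$$\mathcal F_y=\{\theta: f_\theta(x_i)=y_i\text{ for every }i\}.$$
We ask how large a finite description of its path components must be.

The starting point is Theorem 6 of *Ghost directions and intersection lattices in shallow ReLU networks* (Anonymous, 2026). It assigns an activation pattern and an output sign to every neuron, which makes the fitting conditions linear. The intersection graph $\Gamma_\pm(y)$ of the resulting pieces has the same components as $\mathcal F_y$. For fixed $d,m$, this graph can have $\Theta(n^{dm})$ vertices, and its direct construction uses $O(n^{2dm})$ feasibility tests. That paper proposes more efficient fiber graphs as a future direction. The exponent $dm$ also appears in the algorithm of Arora et al. (2018), which to our knowledge has the best previous sample exponent for deciding whether $\mathcal F_y$ is nonempty.

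We label only part of the activations. If two neurons cancel at a sample throughout a family of fits, their states at that sample need not be recorded. The other states are redundant: they cannot change singly or in pairs without changing the affine hull of the family. We turn this redundancy into a cube-root saving, with no genericity assumption on the data.

We prove three results.

1. Every fiber has a component graph with $\widetilde O(n^{dm/3})$ vertices, whose edges are decided by linear feasibility. The same pieces determine the homotopy type of the fiber (Theorem 5).
2. The pieces can be listed with $\widetilde O(n^{dm/3+1})$ linear programs. Exact fitting then has sample exponent $dm/3+O(1)$, and computing the components has sample exponent $2dm/3+O(1)$ (Corollary 6).
3. When $3$ divides $m$, the number of convex pieces is optimal up to logarithms, in every dimension (Theorem 7). No graph of any kind that computes the components can replace $1/3$ by a smaller universal constant (Theorem 8).

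**Implications.** Counting activation regions overestimates, by a factor of three in the exponent, how many disconnected interpolating solutions a fixed architecture can have. Our bounds concern zero loss and growing batches. Their constants depend on $d$ and $m$.

## 2 BACKGROUND

### 2.1 The reduced fiber and its convex covers

Fix $d,m\ge1$ and let $n\ge2$. Inputs may be repeated or affinely dependent. Implied constants depend only on $d,m$ unless stated otherwise. Both $g=\widetilde O(h)$ and $g\lesssim h$ mean $g\le Ch\log^C n$ for such a constant $C$. Logarithms are in base two.

With $\widetilde x=(x,1)$, the network is
$$f_\theta(x)=\beta_0+\sum_{j=1}^m\alpha_j\operatorname{ReLU}(u_j^\top\widetilde x),\qquad u_j\in\mathbb R^{d+1}.$$
Neurons are ordered, and zero weights are allowed. Let $r$ be the number of strict activation patterns of one neuron, that is, the number of open chambers of the hyperplanes $\widetilde x_i^\perp$. Then $r=O(n^d)$, and $r=\Theta(n^d)$ in affine general position (Cover, 1965).

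Absorb the output weights by the map
$$\psi(\theta)=\big(\beta_0,(v_j^+,v_j^-)_{j=1}^m\big),\qquad v_j^\pm=\max\{\pm\alpha_j,0\}\,u_j .$$
The function $f_\theta$ depends only on $\psi(\theta)$. We call $\mathcal Z_y=\psi(\mathcal F_y)$ the *reduced fiber*.

Put $D=1+m(d+1)$. For signs $\varepsilon\in\{-1,1\}^m$ and $z=(\beta_0,v_1,\dots,v_m)\in\mathbb R^D$, define
$$\ell_{ij}(z)=\widetilde x_i^\top v_j,\qquad R_i(z)=\beta_0-y_i+\sum_{j=1}^m\varepsilon_j\operatorname{ReLU}(\ell_{ij}(z)),$$
and let $Z^\varepsilon$ be the common zero set of $R_1,\dots,R_n$. Let $\iota_\varepsilon$ be the linear embedding that replaces $v_j$ by $(v_j,0)$ if $\varepsilon_j=1$ and by $(0,v_j)$ otherwise. Then
$$\mathcal Z_y=\bigcup_\varepsilon\iota_\varepsilon(Z^\varepsilon),\qquad \mathcal Z_y\cap\operatorname{im}\iota_\varepsilon=\iota_\varepsilon(Z^\varepsilon).\tag{1}$$

A *convex cover* is a finite family of nonempty closed convex sets with union $\mathcal Z_y$. Its *nerve* has a simplex for each subfamily with a common point. Its *intersection graph* is the one-skeleton of the nerve.

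**Proposition 1 (Convex covers determine the fiber topology).** *The map $\psi:\mathcal F_y\to\mathcal Z_y$ is a homotopy equivalence, and $\mathcal F_y$ is homotopy equivalent to the nerve of any convex cover. Two fits $\theta,\theta'$ are joined by a path in $\mathcal F_y$ exactly when pieces containing $\psi(\theta)$ and $\psi(\theta')$ are joined in the intersection graph.*

This combines standard weight balancing with the nerve theorem; the proof is in Appendix A. The graph $\Gamma_\pm(y)$ comes from the cover that fixes $\varepsilon$ and a closed chamber for every $v_j$. At $y=0$, all $(2r)^m$ of its pieces are nonempty. Our task is to find a smaller cover.

### 2.2 Related work

**Solution sets and connectivity.** Low-loss paths between trained networks were observed by Garipov et al. (2018). Sublevel sets are connected at widths comparable to the sample size (Nguyen, 2021), and convex reformulations describe the connectivity of regularized optima (Pilanci & Ergen, 2020; Kim et al., 2025). The closest result to ours is the signed graph of Anonymous (2026), which treats arbitrary widths and disconnected fibers.

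**Exact training.** Arora et al. (2018) enumerate $O(2^mn^{dm})$ signed labels. Froese & Hertrich (2023) decide exact fitting in time $2^{O(m^2d)}$ times a polynomial when the network is required to be convex. The branching idea in Lemma 4 is adapted from that algorithm. They also construct planar data that force a discrete choice of slope for each of several four-neuron ridges, giving order $n^{m/4}$ isolated fitting functions when $4\mid m$. Theorem 8 uses their idea of blocking the rotation of a ridge by zero labels. Myrisiotis (2026) uses convex covers to count the components of loss sublevel sets of a single ReLU. For networks with a ReLU output, the algorithm there spends a factor $n$ per incoming hidden weight.

**Arrangements and shattering.** We use the bound of Aronov et al. (1994) on squared cell complexities and the sampling method of Haussler & Welzl (1987) and Clarkson & Shor (1989). Lemma 3 combines the multiclass induction of Natarajan (1989), the order shattering of Anstee et al. (2002), and Shearer's inequality (Chung et al., 1986).

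**Relation to prior work.** We keep the hypotheses and the exactness of the signed-graph theorem, divide its sample exponent by three, and prove that this factor is best possible. Output weights may have both signs.

## 3 CANCELLATION AND SMALL FIBER GRAPHS

Fix $\varepsilon$, and impose the equations $R_i=0$ a few at a time. Each convex piece of the current solution set splits into smaller pieces. Some keep its affine hull, and the others lose dimension. We first give a local constraint on pieces of the first kind, then count both kinds.

### 3.1 Three-wall separation

Let $A\subseteq\mathbb R^D$ be an affine subspace. A set $M_i\subseteq[m]$ is a *cancellation set* for sample $i$ on $A$ if
$$\sum_{j\in M_i}\varepsilon_j|\ell_{ij}|\equiv0\quad\text{on }A.$$
Neurons outside $M_i$ are *live* at $i$. Since $\operatorname{ReLU}(t)=(t+|t|)/2$, on $A$ we have
$$R_i=\beta_0-y_i+\frac12\sum_{j\in M_i}\varepsilon_j\ell_{ij}+\sum_{j\notin M_i}\varepsilon_j\operatorname{ReLU}(\ell_{ij}).\tag{2}$$
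Thus fixing the signs of the live preactivations makes $R_i$ affine.

Call $M_i$ *saturated* if neither of the following exists:

- a live neuron $j$ with $\ell_{ij}\equiv0$ on $A$;
- a live pair $j,j'$ with $\varepsilon_j=-\varepsilon_{j'}$ and $\ell_{ij}\equiv\pm\ell_{ij'}$ on $A$.

Any cancellation set can be saturated by successively adding such neurons and pairs. It remains a cancellation set when $A$ shrinks. A function has *constant weak sign* on a set if it is nonnegative throughout or nonpositive throughout.

**Lemma 2 (Three-wall separation).** *Let $M_i$ be saturated on $A$. Let $P',P''$ be convex sets with affine hull $A$, on each of which $R_i$ vanishes and every live $\ell_{ij}$ has constant weak sign. Then the live $\ell_{ij}$ are strictly signed on both relative interiors, and the number whose signs differ is zero or at least three.*

**A three-neuron example.** The expression
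$$\operatorname{ReLU}(a)+\operatorname{ReLU}(b)-\operatorname{ReLU}(a+b)\tag{3}$$
vanishes exactly when $ab\ge0$. Its two zero quadrants have the same affine hull and differ in three activations. Both lower bounds in Section 4 are built from this expression.

### 3.2 From local separation to global counts

Record the live activations of a piece in a binary matrix, with a row for each sample and a column for each neuron. Lemma 2 makes the possible rows at each sample a code of minimum distance three. The next lemma converts this distance into a cube root.

**Lemma 3 (Counting separated labels).** *Let $\mathcal L$ be a set of binary $t\times m$ matrices. Suppose that, for every $i$, the $i$th rows of any two members are equal or differ in at least three positions. If the set $\mathcal L^{(j)}$ of $j$th columns has VC dimension at most $d+1$ for every $j$, then*
$$|\mathcal L|\le C_{d,m}\prod_{j=1}^m|\mathcal L^{(j)}|^{1/3}.$$

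For pieces that lose dimension we use convexity. Once the live activations of all neurons with one output sign are fixed, every residual is convex or every residual is concave.

**Lemma 4 (One-sign systems).** *Let $Q\subseteq\mathbb R^D$ be a polyhedron, and let each of $g_1,\dots,g_t$ be a maximum of at most $2^m$ affine functions. The set $S=\{z\in Q:g_1(z)=\dots=g_t(z)=0\}$ has at most $B=2^{mD}$ maximal nonempty convex subsets. They are polyhedra, and every nonempty convex subset of $S$ lies in one of them. If $t\le n$ and $Q$ has $O(n)$ constraints, they can be listed with $O(n)$ linear programs.*

The three lemmas are proved in Appendix B.1. Lemma 4 alone gives a cover with $O(r^{\lfloor m/2\rfloor})$ pieces, by enumerating patterns only for the less frequent output sign.

To obtain the cube root despite dimension drops, we weight each piece by the geometric complexity of its activation cones. Many lower-dimensional pieces can appear at once only inside complicated cones. Such cones are rare enough that the square-root saving of Lemma 4 suffices for these steps.

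### 3.3 A cube-root graph for exact fiber components

**Theorem 5 (Cube-root fiber graph).** *Fix $d,m\ge1$. For every real batch $X$ of $n\ge2$ inputs and every target $y$, the reduced fiber has a convex cover by*
$$N=\widetilde O(n^{dm/3})$$
*polyhedra, each given by $O(n)$ linear constraints. Its intersection graph $\Gamma_*(y)$ and nerve $\mathcal N_*(y)$ satisfy*
$$\pi_0(\mathcal F_y)\cong\pi_0(\Gamma_*(y)),\qquad \mathcal F_y\simeq\mathcal N_*(y).$$
*Each edge or simplex is decided by one linear feasibility test.*

*For rational $X,y$, there is a randomized algorithm that always returns a polyhedral cover. With probability at least $1-1/n$, the cover has the stated size and the algorithm solves $\widetilde O(n^{dm/3+1})$ rational linear programs.*

Appendices B.2–B.4 contain the construction and the proof. The edges require $\widetilde O(n^{2dm/3})$ tests, which is asymptotically fewer than the worst-case number of vertices of $\Gamma_\pm(y)$.

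**Corollary 6 (Component counts and exact fitting).** *Every fiber has $\widetilde O(n^{dm/3})$ path components. For rational input of bit length $b$, there are randomized algorithms that never err and, with probability at least $1-1/n$:*

1. *find an exact fit or report that none exists in time $\widetilde O(n^{dm/3})\operatorname{poly}(b)$;*
2. *count the components, or decide whether two given rational fits are connected, in time $\widetilde O(n^{2dm/3})\operatorname{poly}(b)$.*

*The degrees of the polynomials do not depend on $d$ or $m$.*

## 4 LOWER BOUNDS ON COVERS AND COMPONENTS

### 4.1 Convex covers

Three neurons arranged as in Eq. (3) vanish on the batch whenever they share an activation pattern. Different choices of that pattern force different convex pieces.

**Theorem 7 (Optimality of the cover).** *For every batch, a convex cover of $\mathcal Z_0$ has at least $r^{\lfloor m/3\rfloor}$ members. Consequently, when $3\mid m$, the worst-case size of a smallest convex cover is $n^{dm/3}$ up to logarithmic factors.*

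The proof is in Appendix C.1.

### 4.2 Path components

Theorem 7 leaves open the possibility of a much smaller graph built from nonconvex pieces. However, any graph that computes $\pi_0(\mathcal F_y)$ needs a vertex for each component.

**Theorem 8 (Fibers with many components).** *Fix $d\ge2$ and $m\ge3$. For all sufficiently large $n$, there are $n$ distinct rational inputs and a rational target whose fiber has*
$$\Omega\big(n^{(d-1)\lfloor m/3\rfloor}\big)$$
*path components, no two of which are related by a neuron permutation.*

In the construction, each triple of neurons forms a narrow ridge with $d-1$ independently chosen slopes. Two positive labels keep the ridge from collapsing, and columns of zero labels stop it from rotating. Appendix C.2 gives the proof.

Let $e(d,m)$ be the infimum of the exponents $e$ for which all fibers have $O(n^e)$ components. Corollary 6 and Theorem 8 give
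$$(d-1)\lfloor m/3\rfloor\le e(d,m)\le\frac{dm}{3},\qquad\text{hence}\qquad\lim_{d,m\to\infty}\frac{e(d,m)}{dm}=\frac13.\tag{4}$$

## 5 CONCLUSION

Full activation labels carry far more information than the topology of an exact-fit fiber requires. After cancellations are removed, $\widetilde O(n^{dm/3})$ polyhedra describe the fiber for every batch and target, and they can be found without enumerating the full labels. The exponent is exact for convex covers when $3\mid m$, and its leading constant is exact for path components. We have not determined $e(d,m)$ within the interval in Eq. (4), or whether the components can be computed with sample exponent $dm/3+O(1)$.

## REPRODUCIBILITY STATEMENT

No result depends on computation. The appendices contain all proofs and state the external theorems where they are used.

## A THE REDUCED FIBER

*Proof of Proposition 1.* For a neuron $(\alpha,u)$, put $a=|\alpha|$ and $b=\|u\|$. For $t\in[0,1]$, let $a_t,b_t\ge0$ be the unique solution of
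$$a_tb_t=ab,\qquad a_t^2-b_t^2=(1-t)(a^2-b^2).$$
These numbers are continuous in $(a,b,t)$, because $a_t^2+b_t^2=\sqrt{(1-t)^2(a^2-b^2)^2+4a^2b^2}$. Moreover, $a=0$ implies $a_t=0$, and $b=0$ implies $b_t=0$. Hence
$$\alpha_t=\operatorname{sgn}(\alpha)a_t,\qquad u_t=b_tu/b\quad(u_t=0\text{ if }u=0)$$
is a continuous homotopy that preserves $\psi$. Applied to all neurons, it is a deformation retraction of $\mathcal F_y$ onto its balanced points, where $|\alpha_j|=\|u_j\|$ for all $j$.

On the balanced points, $\psi$ is a homeomorphism onto $\mathcal Z_y$. Its inverse is
$$\alpha_j=\sqrt{\|v_j^+\|}-\sqrt{\|v_j^-\|},\qquad u_j=\frac{v_j^++v_j^-}{\sqrt{\|v_j^++v_j^-\|}},$$
with $u_j=0$ when both vectors vanish. Thus $\psi$ is a homotopy equivalence.

The nerve theorem for closed convex sets states that a finite union of such sets in Euclidean space is homotopy equivalent to their nerve (Bauer et al., 2023). This proves the second assertion. For the last, take the union of the pieces in each component of the intersection graph. These finitely many unions are closed, disjoint, and path connected, so they are the path components of $\mathcal Z_y$. □

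## B CONSTRUCTION AND SIZE OF THE COVER

Throughout this appendix, $\varepsilon$ is fixed.

### B.1 Local separation and counting

*Proof of Lemma 2.* By saturation, a live $\ell_{ij}$ is not identically zero on $A$. An affine function of constant weak sign on a convex set vanishes identically if it vanishes at a relative interior point. This proves strictness.

Let $T$ be the set of live neurons whose signs differ, and let $\sigma_j$ be the sign of $\ell_{ij}$ on the relative interior of $P'$. On each of $P'$ and $P''$, Eq. (2) gives an affine formula for $R_i$. Each formula vanishes on its set, and therefore on $A$. Their difference is
$$\sum_{j\in T}\varepsilon_j\sigma_j\ell_{ij}\equiv0\quad\text{on }A.$$
If $|T|=1$, this contradicts saturation. If $T=\{j,j'\}$, it gives $\ell_{ij}\equiv\pm\ell_{ij'}$ on $A$. At a relative interior point of $P'$, both $\sigma_j\ell_{ij}$ and $\sigma_{j'}\ell_{ij'}$ are positive, so $\varepsilon_j=-\varepsilon_{j'}$. This also contradicts saturation. □

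*Proof of Lemma 3.* For $\mathcal D\subseteq\{0,1\}^t$, define the family $\operatorname{osh}(\mathcal D)$ of order-shattered subsets of $[t]$ recursively. It is empty if $\mathcal D$ is empty, and it is $\{\varnothing\}$ if $t=0$ and $\mathcal D$ is nonempty. Otherwise, split $\mathcal D$ by its last coordinate and delete that coordinate to obtain $\mathcal D_0,\mathcal D_1$. Set
$$\operatorname{osh}(\mathcal D)=\operatorname{osh}(\mathcal D_0)\cup\operatorname{osh}(\mathcal D_1)\cup\{S\cup\{t\}:S\in\operatorname{osh}(\mathcal D_0)\cap\operatorname{osh}(\mathcal D_1)\}.$$
By induction, $|\operatorname{osh}(\mathcal D)|=|\mathcal D|$, the operation preserves inclusion, and every member is shattered by $\mathcal D$.

Define a set $\operatorname{cert}(\mathcal L)$ of sequences in the same way. It is empty if $\mathcal L$ is empty, and it consists of the empty sequence if $t=0$ and $\mathcal L$ is nonempty. Otherwise, let $\mathcal L_c$ consist of the matrices with last row $c$, with that row deleted. The set $\operatorname{cert}(\mathcal L)$ consists of:

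- all sequences in $\bigcup_c\operatorname{cert}(\mathcal L_c)$;
- for each unordered pair $c\ne c'$, all sequences in $\operatorname{cert}(\mathcal L_c)\cap\operatorname{cert}(\mathcal L_{c'})$ with the term $(t,\{c,c'\})$ appended.

A sequence belonging to exactly $p\ge1$ of the sets $\operatorname{cert}(\mathcal L_c)$ produces $1+\binom p2\ge p$ sequences. Induction therefore gives $|\operatorname{cert}(\mathcal L)|\ge|\mathcal L|$.

For $\pi\in\operatorname{cert}(\mathcal L)$, let $S_j(\pi)$ be the set of indices $i$ for which $\pi$ has a term $(i,\{c,c'\})$ with $c_j\ne c'_j$. We claim that
$$S_j(\pi)\in\operatorname{osh}(\mathcal L^{(j)}).\tag{5}$$
Use induction on $t$ and the inclusion $(\mathcal L_c)^{(j)}\subseteq(\mathcal L^{(j)})_{c_j}$. If $t\notin S_j(\pi)$, then $S_j(\pi)$ lies in $\operatorname{osh}((\mathcal L^{(j)})_{c_j})$ for some $c$, which suffices. If $t\in S_j(\pi)$, the last term has $\{c_j,c'_j\}=\{0,1\}$. Then $S_j(\pi)\setminus\{t\}$ lies in both $\operatorname{osh}((\mathcal L^{(j)})_0)$ and $\operatorname{osh}((\mathcal L^{(j)})_1)$, which proves the claim.

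In particular, $|S_j(\pi)|\le d+1$. Every index occurring in $\pi$ belongs to at least three of these sets, so $\pi$ has length $q\le m(d+1)/3$. There are thus $O(1)$ choices for the length of $\pi$ and its ordered list of row pairs.

Fix such a choice. The corresponding sequences form a set $\mathcal T$ of increasing tuples in $[t]^q$. Let $J_j\subseteq[q]$ be the positions whose row pair differs in coordinate $j$. By Eq. (5), the projection $\mathcal T|_{J_j}$ has at most $|\mathcal L^{(j)}|$ elements. Shearer's inequality (Chung et al., 1986) states that if every position belongs to at least $s$ of the sets $J_j$, then $|\mathcal T|^s\le\prod_j\big|\mathcal T|_{J_j}\big|$. Apply it with $s=3$ and sum over the $O(1)$ choices. □

*Proof of Lemma 4.* The set $Q'=\{z\in Q:g_i(z)\le0\text{ for all }i\}$ is a polyhedron containing $S$. Starting from $Q'$, process each nonempty face $G$ by choosing a point $z$ in its relative interior.

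If $z\in S$, each $g_i$ has an affine piece that vanishes at $z$. This piece is nonpositive on $G$, so it vanishes on $G$. Hence $G\subseteq S$, and we output $G$.

Otherwise, choose $i$ with $g_i(z)<0$. The set $S\cap G$ is covered by the faces $G\cap\{a=0\}$, where $a$ runs over the affine pieces of $g_i$. None contains $z$, so each has smaller dimension than $G$. Process the nonempty ones recursively.

The recursion has depth at most $D$ and outputs at most $2^{mD}$ faces, with union $S$. A nonempty convex subset of $S$ has a relative interior point in one of these faces of $Q'$, and therefore lies in that face. The maximal outputs are thus the maximal convex subsets. Finding a relative interior point or testing a containment takes $O(n)$ linear programs, and $O(1)$ such operations are needed. □

### B.2 Complexity of activation cones

A *cone* will mean a closed, full-dimensional polyhedral cone in $\mathbb R^{d+1}$. It is *simplicial* if it is generated by a basis. Let $\tau(K)\ge1$ be the least number of simplicial cones whose union is $K$. In particular, $\tau(\mathbb R^{d+1})\le2^{d+1}$.

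Sample $i$ *cuts* $K$ if $\widetilde x_i^\perp$ meets the interior of $K$. For $I\subseteq[n]$, let $K/I$ be the set of cones into which the hyperplanes $\widetilde x_i^\perp$, $i\in I$, divide $K$.

We use the following theorem of Aronov et al. (1994). In an arrangement of $h\ge2$ affine hyperplanes in $\mathbb R^d$, $d\ge2$, let $f(C)$ count the faces of all dimensions on the boundary of a cell $C$. Then
$$\sum_Cf(C)^2=O_d\big(h^d\log^{\lfloor d/2\rfloor-1}h\big).\tag{6}$$
For $d=1$ the sum is plainly $O(h)$.

**Lemma 9 (Refining a cone).** *There is a constant $C_d$ such that, with $\varphi(h)=C_dh^d\log^dh$, the following holds for $h\ge2$. If every simplicial cone contained in $K$ is cut by at most $h$ samples of $I$, then*
$$\sum_{K'\in K/I}\tau(K')\le\varphi(h)\tau(K),\qquad\sum_{K'\in K/I}\tau(K')^2\le\varphi(h)\tau(K)^2.$$

*Proof.* First let $T\subseteq K$ be simplicial. It is the cone over a $d$-simplex. The members of $T/I$ are the cones over the cells inside this simplex in an arrangement of at most $h+d+1$ affine hyperplanes.

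Perturb this arrangement into general position. Each of these cells $C$ has nonempty interior, so it persists as a simple polytope $C'$, which tends to $C$ as the perturbation tends to zero. The barycentric subdivision of $C'$ has at most $d!\,f(C')$ simplices. Pass to a sequence of perturbations along which the number of simplices in each cell is constant and their vertices converge. The limit simplices have union $C$. The degenerate ones may be dropped, since the others form a closed dense subset of $C$. By Eq. (6),
$$\sum_{T'\in T/I}\tau(T')\le\sum_{T'\in T/I}\tau(T')^2\le\varphi(h).$$

Now write $K$ as a union of $\tau(K)$ simplicial cones $T_a$. For $K'\in K/I$, put $\tau_a(K')=\tau(K'\cap T_a)$ if the intersection is full-dimensional, and $\tau_a(K')=0$ otherwise. The full-dimensional intersections cover $K'$, so $\tau(K')\le\sum_a\tau_a(K')$. As a vector indexed by $K/I$, each $\tau_a$ has $\ell^1$ norm at most $\varphi(h)$ and $\ell^2$ norm at most $\sqrt{\varphi(h)}$. The triangle inequality for the two norms proves the lemma. □

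### B.3 A tree of partial activation labels

Order the samples uniformly at random. Put $L=\lceil\log(n+1)\rceil$, and let $I_k$ consist of the first $\min\{2^k-1,n\}$ samples. Thus $I_0=\varnothing$ and $I_L=[n]$.

All constraints will come from the family $\mathcal E$ of $O(n)$ affine functions
$$\ell_{ij},\qquad \beta_0-y_i+\sum_j\varepsilon_jc_j\ell_{ij}\quad\big(c\in\{0,\tfrac12,1\}^m\big).$$

**Nodes.** A node at level $k$ carries cones $K_1,\dots,K_m$ and sets $M_1,\dots,M_n\subseteq[m]$. Write
$$P=\{z:v_j\in K_j\text{ for all }j,\ R_i(z)=0\text{ for all }i\in I_k\},\qquad\Lambda_j=\{i:j\notin M_i\}.$$
We maintain three properties.

- **(N1)** $P$ is a nonempty polyhedron defined by constraints $g=0$, $g\ge0$, or $g\le0$ with $g\in\mathcal E$.
- **(N2)** For every $i\in[n]$, $M_i$ is a saturated cancellation set on $\operatorname{aff}P$.
- **(N3)** No sample of $I_k\cap\Lambda_j$ cuts $K_j$.

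The root has $K_j=\mathbb R^{d+1}$, $P=\mathbb R^D$, and $M_i=\varnothing$.

**Candidates and slices.** Consider a node at level $k<L$. Put $J=I_{k+1}\setminus I_k$ and $\mathcal K_j=K_j/(J\cap\Lambda_j)$. For $\kappa=(K'_1,\dots,K'_m)\in\prod_j\mathcal K_j$, set
$$P[\kappa]=\{z\in P:v_j\in K'_j\text{ for all }j,\ R_i(z)=0\text{ for all }i\in J\}.$$
The nonempty sets $P[\kappa]$ are the *candidates*. By Eq. (2), they are polyhedra defined by constraints from $\mathcal E$. They cover $\{z\in P:R_i(z)=0\text{ for }i\in J\}$.

Split $\kappa$ into the *halves* $\kappa^+=(K'_j)_{\varepsilon_j=1}$ and $\kappa^-=(K'_j)_{\varepsilon_j=-1}$. A half may be the empty tuple. The *slice* $S(\kappa^+)$ is the union of the sets $P[\kappa]$ with the given positive half, and $S(\kappa^-)$ is defined likewise.

On the polyhedron $\{z\in P:v_j\in K'_j\text{ whenever }\varepsilon_j=1\}$, Eq. (2) expresses each $-R_i$, $i\in J$, as a maximum of at most $2^m$ affine functions. Hence Lemma 4 applies to $S(\kappa^+)$. It applies to $S(\kappa^-)$ in the same way, using $R_i$.

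**Canonical labels.** Fix a point $w_j\in\operatorname{int}K_j$ on none of the hyperplanes $\widetilde x_i^\perp$. Let $G\subseteq P$ be nonempty and convex, and suppose that all $\ell_{ij}$ with $i\in J\cap\Lambda_j$ have constant weak sign on $G$. Take $z$ in its relative interior. Define $\kappa(G)$ by choosing, for each $j$, the member of $\mathcal K_j$ whose interior contains $v_j+\eta w_j$ for all small $\eta>0$.

Any of these $\ell_{ij}$ that vanishes at $z$ vanishes on $G$. Therefore $\kappa(G)$ does not depend on $z$, and every point of $G$ has its hidden vectors in the cones of $\kappa(G)$.

**Children.** Retain a candidate $G$ if it is a maximal convex subset of both $S(\kappa^+(G))$ and $S(\kappa^-(G))$. Since $G\subseteq P[\kappa(G)]\subseteq S(\kappa^+(G))$, a retained candidate equals $P[\kappa(G)]$.

Each retained $G$ gives one child, with cones $\kappa(G)$ and polyhedron $G$. Its cancellation sets are obtained by saturating those of the parent on $\operatorname{aff}G$, always adding the first available neuron or pair in a fixed order. The sets $\Lambda_j$ can only shrink, so (N1)–(N3) persist. If $\operatorname{aff}G=\operatorname{aff}P$, the sets $M_i$ do not change.

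**Lemma 10 (Children cover with bounded repetition).** *The polyhedra of the children have union $\{z\in P:R_i(z)=0\text{ for }i\in J\}$. Each positive half, and each negative half, occurs in at most $B$ children.*

*Proof.* We first show that a maximal nonempty convex subset $G$ of a slice $S(\kappa^+)$ is a candidate. Let $i\in J$. The live preactivations with $\varepsilon_j=1$ have constant weak sign on $G$. By Eq. (2), the sum of $\operatorname{ReLU}(\ell_{ij})$ over the other live neurons is affine on $G$. Each summand is convex, so each is affine on $G$. This forces $\ell_{ij}$ to have constant weak sign. Hence $\kappa(G)$ is defined, and
$$G\subseteq P[\kappa^+,\kappa^-(G)]\subseteq S(\kappa^+).$$
Maximality makes the first inclusion an equality. The same argument applies to negative slices.

Now let $G$ be an inclusion-maximal candidate. It lies in a maximal convex subset of $S(\kappa^+(G))$. That subset is a candidate, so it equals $G$. The same holds for $S(\kappa^-(G))$, and $G$ is retained. This proves the covering statement.

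Distinct children with a given half are distinct maximal convex subsets of its slice, so Lemma 4 gives the bound $B$. □

By induction on the level, the polyhedra at level $L$ have union $Z^\varepsilon$, for every ordering of the samples. Randomness is needed only to control the size of the tree.

**Lemma 11 (Few live samples cut a simplicial cone).** *There is $\lambda=O(\log n)$, $\lambda\ge2$, such that the following holds with probability at least $1-2^{-m}/n$. For every node at level $k$, every $j$, and every $k'$ with $k\le k'\le L$, each simplicial cone $T\subseteq K_j$ is cut by at most $\lambda2^{k'-k}$ samples of $I_{k'}\cap\Lambda_j$.*

*Proof.* Consider the sets $U=\{i\in\Lambda_j:i\text{ cuts }T\}$. We claim that they all belong to a family of size $n^{O(1)}$ that does not depend on the ordering.

By (N1), the affine hull of a node is the zero set of at most $D$ members of $\mathcal E$. The set $\Lambda_j$ is determined by the strictly decreasing sequence of affine hulls on the path from the root, which has at most $D+1$ terms. There are therefore $n^{O(1)}$ possibilities for $\Lambda_j$. Next, sample $i$ cuts $T$ exactly when $v\mapsto\widetilde x_i^\top v$ takes both strict signs on the $d+1$ generators of $T$. Each generator has $n^{O(1)}$ possible sign vectors. This proves the claim.

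Fix $U$ in this family and $1\le k\le k'\le L$. Conditional on $I_{k'}$, the set $I_k$ is a uniformly random subset of relative size at least $2^{k-k'-1}$. Hence
$$\Pr\big[U\cap I_k=\varnothing,\ |U\cap I_{k'}|>\lambda2^{k'-k}\big]\le(1-2^{k-k'-1})^{\lambda2^{k'-k}}\le e^{-\lambda/2}.$$
For $\lambda$ a sufficiently large multiple of $\log n$, a union bound excludes all these events with the required probability. By (N3), a set $U$ arising at level $k$ is disjoint from $I_k$, which proves the lemma for $k\ge1$. For $k=0$, use $|I_{k'}|\le2^{k'}$. □

### B.4 Proof of the main theorem

*Proof of Theorem 5.* Assume the conclusion of Lemma 11. Give a node $\nu$ at level $k$ the weight
$$\Phi(\nu)=2^{(L-k)dm/3}\prod_{j=1}^m\tau(K_j)^{2/3}.$$
Every weight is at least one, and the root has weight $O(n^{dm/3})$. Lemmas 9 and 11 give, at every node,
$$\sum_{K'\in\mathcal K_j}\tau(K')\lesssim\tau(K_j)\qquad(k<L),\tag{7}$$
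$$\sum_{K'\in K_j/(I_{k'}\cap\Lambda_j)}\tau(K')^2\lesssim2^{(k'-k)d}\,\tau(K_j)^2\qquad(k\le k'\le L).\tag{8}$$
Every cone in the tree belongs to $\mathbb R^{d+1}/I$ for some $I\subseteq[n]$. Lemma 9 therefore also bounds its complexity by $2^{d+1}\varphi(n)=n^{O(1)}$.

**Step 1: all children of a node.** Split the product in a child's weight according to the output signs. The Cauchy–Schwarz inequality and the repetition bound of Lemma 10 give
$$\sum_{\text{children}}\prod_j\tau(K'_j)^{2/3}\le B\prod_j\Big(\sum_{K'\in\mathcal K_j}\tau(K')^{4/3}\Big)^{1/2}\le B\prod_j\Big(\sum_{K'\in\mathcal K_j}\tau(K')\Big)^{2/3}.$$
By Eq. (7),
$$\sum_{\nu'\text{ child of }\nu}\Phi(\nu')\lesssim\Phi(\nu).\tag{9}$$
This estimate loses a polylogarithmic factor, so we will use it only when the dimension drops.

**Step 2: descendants of unchanged dimension.** Fix $\nu$ at level $k$ and $k'\ge k$. Let $\mathcal V$ be the set of its descendants at level $k'$ whose polyhedra have the same dimension as $P$, with $\mathcal V=\{\nu\}$ if $k'=k$. We claim that
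$$\sum_{\nu'\in\mathcal V}\Phi(\nu')\lesssim\Phi(\nu).\tag{10}$$

On the path from $\nu$ to a member of $\mathcal V$, the affine hull and the sets $M_i$ stay fixed. The cones of that member therefore satisfy $K'_j\in K_j/(I_{k'}\cap\Lambda_j)$. Distinct members have distinct tuples of cones, because where their paths first separate, some neuron receives cones with disjoint interiors.

Encode a member of $\mathcal V$ by a binary matrix with rows indexed by $I_{k'}\setminus I_k$. Its $(i,j)$ entry is one exactly when $i\in\Lambda_j$ and $\widetilde x_i^\top v>0$ on $\operatorname{int}K'_j$. By (N3), the $j$th column and the cone $K'_j$ determine each other, so the encoding is injective. Lemma 2 shows that corresponding rows are equal or differ in at least three positions. If a set of rows is shattered by the $j$th columns, linear forms realize every strict sign pattern on the corresponding vectors $\widetilde x_i$. These vectors are then independent, so there are at most $d+1$ of them. Thus Lemma 3 applies to every subset of $\mathcal V$.

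Partition $\mathcal V$ according to the powers of two $t_1,\dots,t_m$ with $t_j\le\tau(K'_j)<2t_j$. There are $O(\log^mn)$ classes. By Eq. (8), the number of distinct $j$th columns in a class is $\lesssim2^{(k'-k)d}\tau(K_j)^2/t_j^2$. By Lemma 3, the class has size
$$\lesssim2^{(k'-k)dm/3}\prod_j\big(\tau(K_j)/t_j\big)^{2/3}.$$
Each of its members has weight at most $2^{(L-k')dm/3}\prod_j(2t_j)^{2/3}$. Multiplying these bounds and summing over the classes proves Eq. (10).

**Step 3: the whole tree.** Let $W_q$ be the total weight of the nodes, at all levels, whose polyhedra have dimension $q$. Call a node *initial* if it is the root or has smaller dimension than its parent. Every node is an initial node or a descendant of one with the same dimension. Summing Eq. (10) over the $L+1=O(\log n)$ levels, and then applying Eq. (9) to the parents of the initial nodes, gives
$$W_q\lesssim\sum_{\substack{\nu\text{ initial}\\ \text{of dimension }q}}\Phi(\nu)\lesssim\Phi(\text{root})+\sum_{q'>q}W_{q'}.$$
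There are only $D+1$ possible dimensions. Downward induction on $q$ yields
$$\sum_\nu\Phi(\nu)\lesssim n^{dm/3}.\tag{11}$$
In particular, the tree has $\widetilde O(n^{dm/3})$ nodes.

With probability at least $1-1/n$, this holds for all $2^m$ sign vectors. By Eq. (1) and Lemma 10, the images under $\iota_\varepsilon$ of the level-$L$ polyhedra form a convex cover of $\mathcal Z_y$. Each has $O(n)$ constraints by (N1). Proposition 1 gives the statements about components and homotopy type. A subfamily has a common point exactly when its combined linear system is feasible.

**Step 4: constructing the tree.** At a node $\nu$, the positive halves can be enumerated by depth-first search over the live signs, testing each extension for strict feasibility. Every strictly feasible partial pattern extends to a full one, so the search uses $O(n)$ linear programs per output. The same holds for the negative halves.

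Run the two enumerations alternately until one finishes. By Eq. (7), the finished list has length at most
$$\Big(\prod_j|\mathcal K_j|\Big)^{1/2}\lesssim\prod_j\tau(K_j)^{1/2}\le\Phi(\nu).$$
For each half in this list, use Lemma 4 to find the maximal convex subsets $G$ of its slice. These are candidates, by the proof of Lemma 10. Compute $\kappa(G)$. Keep $G$ if $\kappa(G)$ has the current half and $G$ is also maximal in the slice of the other half of $\kappa(G)$, which is checked by Lemma 4 again. This finds every child exactly once, with $O(n)$ linear programs per half. Updating the cancellation sets is linear algebra on $\operatorname{aff}G$.

The cost at $\nu$ is therefore $\lesssim n\Phi(\nu)$ linear programs, and Eq. (11) bounds the total by $\widetilde O(n^{dm/3+1})$. All polyhedra are described by members of $\mathcal E$, so bit lengths do not accumulate along the tree. □

*Proof of Corollary 6.* A graph with $N$ vertices has at most $N$ components. Rational linear programs are solvable in polynomial time, and $n\le b$. The cover is empty exactly when no fit exists. Otherwise, a point $(\beta_0,v)$ of any level-$L$ polyhedron gives the fit $\alpha_j=\varepsilon_j$, $u_j=v_j$. For the second assertion, perform the $\binom N2$ edge tests and compute the components of the graph. Two given fits are compared by locating their images under $\psi$ in the cover and applying Proposition 1. □

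## C PROOFS OF THE LOWER BOUNDS

### C.1 Convex covers of the zero fiber

*Proof of Theorem 7.* Put $k=\lfloor m/3\rfloor$. Form $k$ triples of neurons with signs $(+,+,-)$. Give the remaining neurons positive signs and zero hidden vectors, and set $\beta_0=0$.

For each of the $r^k$ assignments of an open chamber to every triple, choose two vectors in each assigned chamber and take their sum as the third vector. By Eq. (3), this gives a point of $Z^\varepsilon$ for $y=0$.

Choose all these vectors so that, for any two of the points $z,z'$ and every sample $i$, the ratios
$$\ell_{ij}(z)/\ell_{ij}(z'),\qquad1\le j\le3k,$$
are pairwise distinct. This is possible because the vectors range over open sets and each coincidence is a nontrivial polynomial equation. Within a triple with preactivations $a,b,a+b$ and $a',b',a'+b'$, that equation is $ab'=a'b$. Different triples involve independent variables.

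Since $z$ and $z'$ come from different assignments, some $\ell_{ij}$ changes sign on the segment between them. By the choice of ratios, no other neuron of the triples has zero preactivation at sample $i$ at that moment. The slope of $R_i$ changes there, so the segment is not contained in $Z^\varepsilon$. By Eq. (1), no convex subset of $\mathcal Z_0$ contains both $\iota_\varepsilon(z)$ and $\iota_\varepsilon(z')$. At least $r^k$ pieces are therefore needed. The last assertion follows from Theorem 5 and $r=\Theta(n^d)$ in general position. □

### C.2 Ridges that cannot rotate

*Proof of Theorem 8.* Put $k=\lfloor m/3\rfloor$ and $m_0=m-2k$. Divide the neurons into groups $g=1,\dots,m_0$. Each group $g\le k$ is a triple with output signs $(+,+,-)$, and each later group is one positive neuron.

**The data.** Fix an integer $q\ge1$ and put $c_g=g(2q+4)$. Write inputs as $(\xi,t)\in\mathbb R^{d-1}\times\mathbb R$, and let $\Xi=\{\pm e_1,\dots,\pm e_{d-1}\}$. There are two kinds of samples:

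- *columns:* $(\xi,t)$ with $\xi\in\Xi$ and $t\in\{0,1,\dots,c_{m_0+1}\}$, labeled $\sum_{k<g\le m_0}\operatorname{ReLU}(t-c_g)$;
- *pins:* $(0,c_g+\frac16)$ and $(0,c_g+\frac56)$ for $1\le g\le k$, labeled $\frac16$.

Their number is $O(q)$.

Choose $w=(w_1,\dots,w_k)$ with $w_g\in\{1,\dots,q\}^{d-1}$, and set $w_g=0$ for $g>k$. The function $b_g(\xi)=c_g+w_g^\top\xi$ is integer-valued on $\Xi$. The network
$$f_w=\sum_{g\le k}\Big[\operatorname{ReLU}(t-b_g)+\operatorname{ReLU}(t-b_g-1)-2\operatorname{ReLU}\big(t-b_g-\tfrac12\big)\Big]+\sum_{k<g\le m_0}\operatorname{ReLU}(t-c_g)$$
fits all samples. We show that these $q^{(d-1)k}$ networks lie in different components.

**An open set and a closed set.** Let $O$ be the open set of parameters in which every $\alpha_j$ has its prescribed strict sign and every $u_j$ has a positive coefficient of $t$. On $O$, neuron $j$ contributes $\mu_j\operatorname{ReLU}(t-h_j(\xi))$. Here $\mu_j$ is the product of $\alpha_j$ and that coefficient, and the affine function $h_j$ depends continuously on $\theta$. For $g\le k$, denote the functions $h_j$ of the first and second positive neurons by $h_g^-$ and $h_g^+$, and their coefficients $\mu_j$ by $a_g^-$ and $a_g^+$.

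Define $U_w,C_w\subseteq O$ by the following conditions, for all $\xi\in\Xi$, all groups $g$, and all neurons $j$ in group $g$:
$$\begin{aligned}
U_w:&\quad b_g(\xi)-\tfrac14<h_j(\xi)<b_g(\xi)+\tfrac54,&&h_g^+(\xi)-h_g^-(\xi)>0\ \text{ if }g\le k;\\
C_w:&\quad b_g(\xi)\le h_j(\xi)\le b_g(\xi)+1,\quad|\mu_j|\ge1,&&h_g^+(\xi)-h_g^-(\xi)\ge\tfrac13\ \text{ if }g\le k.
\end{aligned}$$
Averaging over $\pm e_1$ shows that the same inequalities hold at $\xi=0$. The set $U_w$ is open. The set $C_w$ is closed in the whole parameter space, because $|\mu_j|\ge1$ prevents a limit from leaving $O$. Also $C_w\subseteq U_w$, and $f_w$ has a parameter vector in $C_w$. We claim that
$$\mathcal F_y\cap U_w\subseteq C_w.\tag{12}$$
Fix $\theta\in\mathcal F_y\cap U_w$.

**Each triple is a ridge.** For $0\le g\le m_0$, consider the column samples at heights $c_g+q+2$ and $c_g+q+3$. They affinely span $\mathbb R^d$, and exactly the neurons in groups $1,\dots,g$ are active on them. The fitting equations therefore give the identity of affine functions
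$$\beta_0+\sum_{j\text{ in groups }1,\dots,g}\mu_j(t-h_j)\equiv\sum_{k<g'\le g}(t-c_{g'}).$$
The case $g=0$ gives $\beta_0=0$. Successive differences show that the single neuron of a group $g>k$ has $\mu_j=1$ and $h_j\equiv c_g$. They also show that $\sum_j\mu_j(t-h_j)\equiv0$ within each triple.

The negative neuron of triple $g$ thus has coefficient $-(a_g^-+a_g^+)$, and its function $h_j$ is a convex combination of $h_g^-$ and $h_g^+$. The triple has the form of Eq. (3). For $\xi\in\Xi\cup\{0\}$, its contribution is
$$T_g(\xi,t)=\max\Big\{0,\ \min\big\{a_g^-(t-h_g^-(\xi)),\ a_g^+(h_g^+(\xi)-t)\big\}\Big\}.$$
This is positive exactly on the interval $(h_g^-(\xi),h_g^+(\xi))$. Let $\omega_g=h_g^+-h_g^-$ be its length, which is affine in $\xi$.

**The ridge stays in its gap.** The single neurons already account for the column labels, and every $T_g$ is nonnegative. For $\xi\in\Xi$, the interval therefore contains no integer, so $\omega_g(\xi)\le1$.

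At the two pins of group $g$, every other group vanishes. Hence $T_g=\frac16$ at both pins, and $\omega_g(0)>\frac23$. It follows that
$$\omega_g(\xi)=2\omega_g(0)-\omega_g(-\xi)>\tfrac13\qquad(\xi\in\Xi).$$
An open interval of length greater than $\frac13$ that avoids the integers and lies in $(b_g(\xi)-\frac14,b_g(\xi)+\frac54)$ must lie in $[b_g(\xi),b_g(\xi)+1]$. This gives the required bounds on all three functions $h_j$ of the triple.

In particular, $h_g^-(0)\ge c_g$ and $h_g^+(0)\le c_g+1$. The lower pin now gives $\frac16\le a_g^-/6$, and the upper pin gives $\frac16\le a_g^+/6$. Thus $|\mu_j|\ge1$ for every neuron, which proves Eq. (12).

**Counting components.** By Eq. (12), the nonempty set $\mathcal F_y\cap C_w=\mathcal F_y\cap U_w$ is open and closed in $\mathcal F_y$. It is therefore a union of path components.

For $\theta$ in this set, the function $f_\theta$ determines $w$. Indeed, on the line $\xi=e_s$, the function $f_\theta-\sum_{k<g\le m_0}\operatorname{ReLU}(t-c_g)$ is positive on exactly $k$ open intervals, and the $g$th lies in $[c_g+w_{g,s},c_g+w_{g,s}+1]$. Permuting neurons preserves $f_\theta$. Different choices of $w$ therefore give components that are distinct even up to permutation.

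Given large $n$, take $q=\Theta(n)$ so that at most $n$ samples have been used. Complete the batch with the inputs $(e_1,-1),(e_1,-2),\dots$, labeled zero. Every $f_w$ still fits, and Eq. (12) still holds. The fiber has at least $q^{(d-1)k}=\Omega(n^{(d-1)\lfloor m/3\rfloor})$ components, pairwise unrelated by neuron permutations. □
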